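# A Sharp Threshold between Arity and Size for General Allocators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general allocator assigns a three-valued logical expression to each argument of an argumentation framework so that the valuations of the variables yield exactly the complete labelings. Its arity is the number of variables. In this paper, we study how many variables are needed to keep the expressions short. We construct an infinite family of frameworks with minimum arity $k$ and polynomially many arguments for which the answer is $(\log_3 4+o(1))k\approx1.262k$. With this many variables, there is a general allocator of polynomial size. For every fixed $\varepsilon>0$, all general allocators with at most $(\log_3 4-\varepsilon)k$ variables have size $2^{k^{\Omega(1)}}$. Both bounds are unconditional and concern expressions without shared subexpressions. Consequently, the equation-solving algorithm of Moriguchi and Takahashi has output of size $2^{k^{\Omega(1)}}$ on these frameworks, for every processing order and after any simplification. The frameworks have feedback vertex sets of size $k$, and a lower bound with a larger constant in terms of this parameter would imply $\mathsf P\not\subseteq\mathsf{NC}^1/\mathrm{poly}$.

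**Keywords.** Argumentation framework, three-valued logic, general allocator, formula size, influence

## 1. Introduction

An abstract argumentation framework (AF) [5] may have exponentially many complete labelings. The allocation method of Moriguchi and Takahashi [13] describes all of them at once, by giving each argument an expression in Kleene's three-valued logic. Such a description is called a general allocator.

General allocators are not unique. Table 1 shows two of them for the framework $(\{1,2,3\},\{(1,2),(2,1),(2,3)\})$. Both give the three arguments the expressions $p,\neg p,p$. The first uses one variable and needs all three of its values. The second uses two variables and reaches every row with the values $T$ and $F$ alone.

**Table 1.** Three complete labelings and valuations that produce them.

| Argument 1 | Argument 2 | Argument 3 | $p=a$ | $p=ab\lor U\neg b$ |
|---|---|---|---|---|
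| undec | undec | undec | $a=U$ | $b=F$ |
| in | out | in | $a=T$ | $a=T,\ b=T$ |
| out | in | out | $a=F$ | $a=F,\ b=T$ |

Two costs are discussed in [13]. One is the number of variables, called the arity, whose minimum is at most the size of a feedback vertex set. The other is the size of the expressions. It governs the running time of the equation-solving algorithm proposed there, and its analysis and optimization are left as future work.

In this paper, we show that these costs conflict, and we locate the conflict exactly for a family of frameworks with $3^k$ complete labelings. Their minimum arity is $k$, and numbering their labelings in binary would take about $1.585k$ variables. Short expressions become possible strictly between these values, at $k\log_3 4$.

The difficulty in the lower bound is that an allocator chooses its own encoding of the labelings. Thus there is no fixed function to which a known formula lower bound could be applied. We show that every encoding with few variables has a common local structure, and we build a framework that is hard wherever this structure occurs.

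Our contributions are the following.

- **A sharp threshold.** We construct frameworks $\mathcal F_k$, for infinitely many $k$, with $O(k^{5/2})$ arguments and minimum arity $k$. Arity $(\log_3 4+o(1))k$ permits polynomial size, whereas arity at most $(\log_3 4-\varepsilon)k$ forces size $2^{k^{\Omega(1)}}$ (Theorem 4).
- **A structure theorem for encodings.** For fixed $\varepsilon>0$ and large $k$, consider a monotone surjection from $\{T,F,U\}^m$ to $\{T,F,U\}^k$ with $m\le(\log_3 4-\varepsilon)k$. Under a suitable product distribution, linearly many outputs can be matched to distinct inputs that have constant influence on them (Theorem 3).
- **A lower bound for equation solving.** No processing order and no simplification to equivalent expressions makes the output of the algorithm in [13] polynomial in size (Corollary 1).
- **A limit on further improvement.** If $\mathsf P\subseteq\mathsf{NC}^1/\mathrm{poly}$, every AF with a feedback vertex set of size $k$ has a polynomial-size general allocator of arity at most $(\log_3 4+o(1))k$ (Corollary 2).

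Sections 2 and 3 recall AFs and the allocation method. Section 4 defines the frameworks, and Section 5 constructs short allocators for them. Section 6 proves the structure theorem, from which Section 7 derives the lower bound. Section 8 discusses the two corollaries, Section 9 covers related work, and Section 10 concludes.

## 2. Argumentation Framework

Let $K=\{T,F,U\}$. We identify $T,F,U$ with the labels in, out, undec [3], and also with the numbers $1,-1,0$. Kleene's connectives $\land,\lor,\neg$ are then minimum, maximum and change of sign. We often omit $\land$.

**Definition 1.** An AF is a finite directed graph $\langle AR,ATT\rangle$, whose vertices are arguments and whose edges are attacks. A labeling $L:AR\to K$ is *complete* if, for every $A\in AR$,
$$L(A)=\bigwedge_{(A',A)\in ATT}\neg L(A').$$

The values $T$ and $F$ are *decided*, and $|x|$ is the number of decided entries of a vector $x$. We write $x\sqsubseteq x'$ if $x'$ agrees with $x$ wherever $x$ is decided. For maps between three-valued vectors, *monotone* refers to this order.

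## 3. Allocation Method

### 3.1. Expressions and Monotone Formulas

An *expression* is built from variables and the constants $T,F,U$ by $\neg,\land,\lor$. Every expression defines a monotone map. The *size* of an expression or Boolean formula is its number of leaves. A Boolean formula or circuit is *monotone* if it has no negations.

The next observation is a variant of the connection between three-valued and monotone computation in [9].

**Lemma 1.** *Let $p$ be an expression, and fix some of its variables to constants. For each remaining variable $y_i$, choose $\sigma_i\in\{T,F\}$, and let $y_i=\sigma_i$ if $z_i=1$ and $y_i=U$ if $z_i=0$. The Boolean function of $z$ that tells whether $p$ evaluates to $T$ has a monotone formula no larger than $p$.*

*Proof.* Move the negations to the leaves by De Morgan's laws. A conjunction is $T$ iff both operands are $T$, and a disjunction is $T$ iff some operand is $T$. For each leaf, the condition of being $T$ is $0$, $1$ or some $z_i$. ∎

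We use two known results on monotone formulas. First, the threshold functions have monotone formulas of polynomial size [16]. Second, there are explicit functions with polynomial-size monotone circuits that require monotone depth $N^{\Omega(1)}$ on $N$ inputs [15]; see also [8, Corollary 6]. Since monotone formulas can be balanced [17], this takes the following form.

**Theorem 1** (Raz and McKenzie). *There are $\gamma>0$ and, for infinitely many $t$, an explicit monotone circuit $\mathcal C_t$ with $t$ nodes (inputs and binary gates) such that every monotone formula for its function has size at least $2^{t^\gamma}$.*

### 3.2. Allocation

**Definition 2** ([13]). An *allocator* $E$ maps arguments to expressions. Each valuation of its variables yields a labeling. The allocator is *general* if the labelings so obtained are exactly the complete labelings. Its *arity* is the number of its variables.

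The *size* of $E$ is the sum of the sizes of its expressions. A general allocator of arity $m$ defines a monotone surjection from $K^m$ to the set of complete labelings.

Throughout, $\alpha=\log_3 2$, so that $2\alpha=\log_3 4$. Entropy $H$ and mutual information are measured in bits, and $h$ is the binary entropy function.

## 4. Counter Frameworks

Fix a large $t$ from Theorem 1. Number the nodes of $\mathcal C_t$ as $1,\dots,t$ in topological order, with output $t$. Let $q$ be the least prime above $t^6$, so that $q\le2t^6$, and put $k=q^2$. We identify the $k$ coordinates of $K^k$ with the points of the plane $\mathbb Z_q^2$.

### 4.1. Bundles

**Definition 3** (Bundle). For $a\in\{1,\dots,t^4\}$ and $b\in\mathbb Z_q$, the *bundle* $B=B(a,b)$ is the union of the $t$ disjoint lines
$$B_g=\{(u,\ au+b+a^2g)\mid u\in\mathbb Z_q\},\qquad g=1,\dots,t.$$

Bundles are counted by their indices $(a,b)$. There are $t^4q$ of them, each with $tq$ points.

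**Lemma 2.**

1. *Two distinct points lie together in at most $2t^2$ bundles.*
2. *Let $P$ be a set of at least $\xi k$ points. In all but a fraction $4/(\xi^2t^3)$ of the bundles, every line $B_g$ contains at least $\xi q/2$ points of $P$.*

*Proof.* (1) If $(u,w)\in B_g$ and $(u',w')\in B_{g'}$, then
$$(g-g')a^2+(u-u')a-(w-w')=0.$$
For distinct points this is a nonzero polynomial in $a$. Each pair $(g,g')$ therefore allows at most two values of $a$, and each value determines $b$.

(2) Let $f=1_P-|P|/k$, and let $f_a(j)$ be the mean of $f$ on the line of slope $a$ through $j$. Under the uniform distribution, $f_a$ is an orthogonal projection of $f$ and has mean zero. The lines of two different slopes through a random point are independent, so the $f_a$ are pairwise orthogonal. Hence $\sum_a\|f_a\|_2^2\le\|f\|_2^2\le1$.

By Chebyshev's inequality, a uniformly random line with slope in $\{1,\dots,t^4\}$ has fewer than $\xi q/2$ points of $P$ with probability at most $4/(\xi^2t^4)$. Each of the $t$ lines of a random bundle has this distribution. A union bound completes the proof. ∎

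### 4.2. Counters

**Definition 4** (Counter Values). Given integers $c_1,\dots,c_t$, let $v_g=c_g$ if $g$ is an input of $\mathcal C_t$. If $g$ is a gate with predecessors $g',g''$, let
$$v_g=\lfloor(v_{g'}+v_{g''}+c_g)/3\rfloor.$$

These values simulate $\mathcal C_t$ near *every* starting point $c$.

**Lemma 3.** *For every $c\in\mathbb Z^t$, there are an integer $\theta$ and numbers $e_g\in\{0,1,2\}$, one for each gate, with the following property. Let $z$ be a Boolean input of $\mathcal C_t$. If we add $z_g$ to $c_g$ at every input and $e_g$ to $c_g$ at every gate, then $v_t=\theta-1+\mathcal C_t(z)$.*

*Proof.* We arrange by induction that $v_g$ is the Boolean value of node $g$ plus an integer $o_g$ independent of $z$. For an input, take $o_g=c_g$. For a gate, choose $e_g$ so that $o_{g'}+o_{g''}+c_g+e_g$ is congruent modulo $3$ to $1$ for a conjunction and to $2$ for a disjunction. Let $o_g$ be its quotient by $3$. Adding the Boolean values of $g'$ and $g''$ raises the quotient by one if the gate is true, and leaves it unchanged otherwise. Finally, put $\theta=o_t+1$. ∎

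### 4.3. The Framework

For $x\in K^k$ and a bundle $B$, let $c_g^B(x)$ be the number of points of $B_g$ at which $x$ is decided. Let $v_g^B(x)\in\{0,\dots,q\}$ be the resulting counter values.

We compute all the conditions $v_g^B\ge\theta$, for $1\le\theta\le q$, by a monotone circuit without constants. Its inputs are the conditions $d_j$, meaning "$x_j$ is decided".

- On a line with points $j_1,\dots,j_q$, let $[r,\theta]$ mean that at least $\theta$ of the first $r$ points are decided. For $1\le\theta\le r$, use
$$[r,\theta]=[r-1,\theta]\lor([r-1,\theta-1]\land d_{j_r}),$$
omitting the trivial operands when $\theta=r$ or $\theta=1$.
- For a gate $g$ of $\mathcal C_t$, the condition $v_g^B\ge\theta$ is the disjunction of
$$(v_{g'}^B\ge i_1)\land(v_{g''}^B\ge i_2)\land(c_g^B\ge i_3)$$
over $i_1,i_2,i_3\in\{0,\dots,q\}$ with sum $3\theta$. Comparisons with $0$ are omitted.

This circuit has $O(t^4q\cdot t\cdot q^3)=O(k^{5/2})$ wires.

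**Definition 5** (Counter Framework). The framework $\mathcal F_k$ has two mutually attacking arguments $A_j,A'_j$ for each point $j$. It also has an argument for each gate of the above circuit, where $d_j$ is regarded as the disjunction of $A_j$ and $A'_j$. The gates are connected as follows.

- For a disjunction, all operands attack one new argument, which attacks the gate.
- For a conjunction, each operand attacks its own new argument, and these arguments all attack the gate.

**Lemma 4.** *The framework $\mathcal F_k$ has $O(k^{5/2})$ arguments and attacks. For each $x\in K^k$, it has exactly one complete labeling $L_x$ with $L_x(A_j)=x_j$ for all $j$, and $x\mapsto L_x$ is monotone. A gate has value $T$ in $L_x$ if its condition holds, and value $U$ otherwise. The minimum arity and the minimum size of a feedback vertex set are both $k$.*

*Proof.* The only cycles are the $k$ disjoint pairs, and no other argument attacks a pair. Completeness on a pair says that $A'_j$ has value $\neg x_j$. The other values follow in topological order. The two gadgets compute Kleene's $\lor$ and $\land$, so $d_j=x_j\lor\neg x_j$. On $\{U,T\}$, these connectives act as the Boolean ones on $\{0,1\}$.

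Unfolding this evaluation into expressions gives a general allocator of arity $k$. Fewer variables cannot produce $3^k$ labelings. ∎

## 5. Short Allocators

We encode $x\in K^k$ in two stages. Decided variables select a vector $w\in\{T,F\}^k$ above $x$. Three-valued variables then select the entries of $w$ to be erased.

### 5.1. Block Code

**Lemma 5.** *Let $l\ge1$ and $l'=\lceil l\log_3 4+\log_2(4l(l+1))\rceil$. There are a prefix-free set of words over $\{T,F\}$ and two maps, defined on the vectors $y\in K^{l'}$ that begin with one of these words, such that:*

1. *$\mathrm{hi}(y)\in\{T,F\}^l$ depends only on the initial word;*
2. *$\mathrm{lo}(y)\in K^l$ satisfies $\mathrm{lo}(y)\sqsubseteq\mathrm{hi}(y)$;*
3. *$\mathrm{lo}$ is onto $K^l$.*

*Proof.* For $0\le e\le l$, there is a set $\mathcal W_e\subseteq\{T,F\}^l$ of at most $2l2^e$ vectors such that every $x$ with $|x|=e$ lies below one of them. Indeed, this many random vectors fail with probability at most $3^l\exp(-2l)<1$.

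Put $d_e=\lceil\log_3\binom le\rceil$. Then
$$\sum_{e=0}^l|\mathcal W_e|\,2^{d_e}\le4l\sum_{e=0}^l\left(3^e\binom le\right)^{\alpha}\le4l(l+1)4^{\alpha l}\le2^{l'}.$$
By Kraft's inequality, there is a prefix-free set with a word of length $l'-d_e$ for each pair $(e,w)$, where $w\in\mathcal W_e$. On vectors beginning with this word, let $\mathrm{hi}=w$. There are $3^{d_e}\ge\binom le$ such vectors. Let $\mathrm{lo}$ map them onto the vectors $x\sqsubseteq w$ with $|x|=e$. ∎

### 5.2. Construction

The map $\mathrm{lo}$ need not be monotone. We therefore use it only when the number of decided variables has a prescribed value, and use $\mathrm{hi}$ above that value. Berkowitz's method for slice functions [1] then gives short expressions.

In the following definition, Boolean formulas read $x\in K^k$ through the bits $[x_j=T]$ and $[x_j=F]$.

**Definition 6** (Certificate). Let $\Psi$ be a monotone map from $K^k$ onto the complete labelings of an AF. It has *$(r,s)$-certificates* if there are Boolean formulas $\mathrm{Check}$, $\mathrm{In}_A$ and $\mathrm{Dec}_A$ ($A\in AR$) of size at most $s$, with inputs $x$ and $a\in\{0,1\}^r$, such that:

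- for every $x$, some $a$ satisfies $\mathrm{Check}(x,a)$;
- whenever $\mathrm{Check}(x,a)$ holds, $\mathrm{In}_A(x,a)$ tells whether $\Psi(x)(A)=T$, and $\mathrm{Dec}_A(x,a)$ tells whether $\Psi(x)(A)\ne U$.

**Theorem 2.** *If an AF with $n$ arguments has such a map $\Psi$ with $(r,s)$-certificates, then it has a general allocator of size $n(r+s)k^{O(1)}$ and arity at most*
$$k\log_3 4+2r+O(k\log\log k/\log k).$$

*Proof.* Let $l=\lceil\log_2k\rceil$. The variables form a *body* $y$ of $\lceil k/l\rceil$ blocks of length $l'$, and a *header*. The header encodes, in binary, two strings $a,a'\in\{0,1\}^r$ and an integer $D$. We give $D$ enough bits to reach the length of the body, which takes $O(\log k)$ bits. This gives the stated arity.

A valuation is *ready* if the header is decided and every block begins with a word from Lemma 5. In this case, we concatenate the values of the blocks and truncate to length $k$, obtaining $\mathrm{lo}\sqsubseteq\mathrm{hi}$. To each valuation we assign a labeling by the first applicable rule.

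1. If it is not ready, or $\mathrm{Check}(\mathrm{hi},a)$ fails, or $|y|<D$, take $\Psi(U^k)$.
2. If $|y|=D$ and $\mathrm{Check}(\mathrm{lo},a')$ holds, take $\Psi(\mathrm{lo})$.
3. Otherwise, take $\Psi(\mathrm{hi})$.

All these labelings are complete, and rule 2 produces every complete labeling. It remains to express the value of each argument $A$. If $\Psi(U^k)(A)$ is decided, this value is constant by monotonicity. Assume that it is $U$.

We say that an expression *detects* a condition if it is $T$ exactly when the condition holds. Detection is preserved by conjunction and disjunction. In particular, a monotone threshold formula applied to the expressions $y_i\lor\neg y_i$ detects $|y|\ge d$. Readiness is detected by listing the words for each block and taking $u\lor\neg u$ for each header variable $u$.

Write each entry of $\mathrm{hi}$ as the disjunction of those words for which it is $T$, reading a word as a conjunction of literals. On a ready valuation, one word of the block evaluates to $T$, and all the others evaluate to $F$ because the set is prefix-free. Thus these expressions have the correct decided values. By substitution, so do $\mathrm{Check}(\mathrm{hi},a)$, $\mathrm{In}_A(\mathrm{hi},a)$ and $\mathrm{Dec}_A(\mathrm{hi},a)$.

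Next, consider the condition
$$\neg\mathrm{Check}(\mathrm{lo},a')\lor\mathrm{Dec}_A(\mathrm{lo},a').$$
Using tables of size $3^{l'}=k^{O(1)}$ for the blocks, write it as a Boolean formula in the header and the bits $[y_i=T]$, $[y_i=F]$, with negations at the leaves. When $|y|=d$, we have $y_i=U$ iff at least $d$ of the *other* body variables are decided. Hence the negated bits can also be detected by threshold expressions. We obtain an expression $S_d$ of size $sk^{O(1)}$ that detects the condition among ready valuations with $|y|=d$.

Now replace the conditions in the following formula by the expressions just described:
$$\Delta=U\lor\Bigl(\text{ready}\land\mathrm{Check}(\mathrm{hi},a)\land\mathrm{Dec}_A(\mathrm{hi},a)\land\bigvee_d\bigl[D=d\bigr]\bigl([|y|\ge d+1]\lor[|y|\ge d]\,S_d\bigr)\Bigr).$$
The expression $\Delta$ is $T$ if the rules give $A$ a decided value, and it is $U$ otherwise. In the first case, that value is $\Psi(\mathrm{hi})(A)$, since $\Psi(\mathrm{lo})\sqsubseteq\Psi(\mathrm{hi})$. Therefore
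$$E(A)=\bigl(\mathrm{In}_A(\mathrm{hi},a)\land\Delta\bigr)\lor\neg\Delta$$
has the required value in both cases. Its size is $(r+s)k^{O(1)}$. ∎

**Lemma 6.** *For $\mathcal F_k$, the map $x\mapsto L_x$ has $(o(k),k^{O(1)})$-certificates.*

*Proof.* The certificate lists all values $v_g^B(x)$ in binary. Its length is $O(t^5q\log q)=o(k)$. Each equation in Definition 4 involves $O(\log q)$ certificate bits and one count $c_g^B(x)$, so it can be checked by a formula of polynomial size.

The condition of each gate in Section 4.3 is a conjunction of at most three conditions. Each of them is a threshold of the $d_j$ or a comparison $v_g^B\ge\theta$. Given the certificate, it therefore has a formula of polynomial size. Finally, the value of every argument is $x_j$, the value of a gate, or the negation of one of these. ∎

## 6. Influence

In this section, $\varphi:K^m\to K^k$ is an arbitrary monotone map. We make no assumption about the size of its expressions.

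### 6.1. Influential Maps

A product distribution $\mu$ on $K^m$ is *$\lambda$-regular* if each coordinate either is fixed to a decided value or takes each of the three values with probability at least $\lambda$. Coordinates of the second kind are *free*.

For $f:K^m\to K$ and a free coordinate $i$, the *influence* $I_i(f)$ is the probability, for $y\sim\mu$, that $f$ is not constant on $y[T/i],y[F/i],y[U/i]$. Here $y[\sigma/i]$ is $y$ with entry $i$ replaced by $\sigma$. Fixed coordinates have influence $0$. We write $I_{ij}=I_i(\varphi_j)$. By monotonicity, the event defining $I_{ij}$ says that $\varphi_j(y[U/i])=U$ and that $\varphi_j(y[\sigma/i])\ne U$ for some decided $\sigma$.

**Definition 7** (Influential Map). The map $\varphi$ is *$\lambda$-influential* if, for some $\lambda$-regular distribution:

- $\sum_{i,j}I_{ij}\le k/\lambda$;
- there are a set $G$ of at least $\lambda k$ outputs and an injection $j\mapsto i(j)$ on $G$ with $I_{i(j),j}\ge\lambda$.

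We need the following form of Friedgut's junta theorem [7], and include its standard proof.

**Lemma 7.** *For all $\lambda,\eta,C>0$, there is $\tau>0$ with the following property. Let $\mu$ be $\lambda$-regular, let $f:K^m\to\{-1,0,1\}$ satisfy $\sum_iI_i(f)\le C$, and let $Q$ contain every $i$ with $I_i(f)\ge\tau$. Then $\mathbb E\,|f-\mathbb E[f\mid y_Q]|\le\eta$.*

*Proof.* Let $f=\sum_Sf_S$ be the orthogonal decomposition over sets of free coordinates. The general hypercontractivity theorem [14, Chapter 10] gives $\rho=\rho(\lambda)\in(0,1)$ such that every real function $g$ satisfies $\sum_S\rho^{2|S|}\|g_S\|_2^2\le\|g\|_{4/3}^2$.

The function $g_i=\sum_{S\ni i}f_S$ is $f$ minus its average over coordinate $i$. It is bounded by $2$ and is nonzero with probability at most $I_i(f)$. Hence $\|g_i\|_2^2\le4I_i(f)$ and $\|g_i\|_{4/3}^2\le4I_i(f)^{3/2}$. Separating the sets with $|S|>d$ from the others gives
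$$\|f-\mathbb E[f\mid y_Q]\|_2^2=\sum_{S\not\subseteq Q}\|f_S\|_2^2\le\frac{4C}d+4\rho^{-2d}C\sqrt\tau.$$
Choose $d$ and then $\tau$ to make this at most $\eta^2$. ∎

### 6.2. Short Lists

Fix $\kappa\in(0,1/2)$. A *bias* is a vector $b\in[\kappa/2,1-\kappa/2]^m$. For $y\in K^m$ and $p\in[0,1]$, let $\mu(y,b,p)$ be the following product distribution. The decided entries of $y$ are kept. Every other entry $i$ becomes $T,F,U$ with probabilities $pb_i$, $p(1-b_i)$, $1-p$, respectively.

If $\varphi$ is not influential, then one sample from $\mu(y,b,1)$ determines a short list containing an approximation to a mean of $\varphi$. The list does not depend on $y$ or $b$.

**Lemma 8.** *For all $\kappa,\eta\in(0,1/2)$, there are $\delta,\lambda>0$ such that the following holds for large $k$ and $m\le2k$. Suppose that $\varphi$ is not $\lambda$-influential, and put*
$$s(y,b)=\frac1\delta\int_{1-2\delta}^{1-\delta}\mathbb E_{\mu(y,b,p)}[\varphi]\,dp\ \in[-1,1]^k.$$
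*There are sets $\Lambda(z)\subseteq[-1,1]^k$, for $z\in\{T,F\}^m$, of size at most $2^{\eta k}$ such that, for all $y$ and $b$,*
$$\Pr_{Z\sim\mu(y,b,1)}\bigl[\|s-s(y,b)\|_1\le\eta k\text{ for some }s\in\Lambda(Z)\bigr]\ge1-\eta.$$

*Proof.* Put $\eta'=\eta^2/16$ and $N=\lceil\eta'^{-2}\rceil$. Choose $\delta\le\eta'$ so small that Hamming balls of radius $7\delta k$ in $K^m$ have at most $2^{\eta k/N}$ elements. Let $\Lambda(z)$ consist of all averages $\frac1N\sum_{r=1}^N\varphi(y^r)$ in which each $y^r$ is within distance $7\delta k$ of $z$. Then $|\Lambda(z)|\le2^{\eta k}$.

Put $\lambda_0=\min(\delta,\kappa/4)$ and $C=2/(\kappa\delta\eta')$. Take $\tau$ from Lemma 7 for $(\lambda_0,\eta',C/\eta')$, and let $\lambda=\min(\lambda_0,1/C,\tau)$.

Fix $y$ and $b$. Write $\mu_p=\mu(y,b,p)$, and let $J(p)=\sum_{i,j}I_{ij}$ under $\mu_p$. Differentiating one coordinate at a time and using monotonicity gives
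$$\frac d{dp}\Pr_{\mu_p}[\varphi_j\ne U]\ge\frac\kappa2\sum_iI_{ij}.$$
Thus $\int_0^1J(p)\,dp\le2k/\kappa$. Call $p\in[1-2\delta,1-\delta]$ *good* if $J(p)\le Ck$. All but an $\eta'$ fraction of this interval is good, and $\mu_p$ is $\lambda_0$-regular throughout the interval.

For good $p$, take a maximal matching among the pairs $(i,j)$ with $I_{ij}\ge\tau$. It has fewer than $\delta k$ pairs, because $\varphi$ is not $\lambda$-influential. Let $Q(p)$ be its set of inputs. For other $p$, let $Q(p)=\emptyset$. Let $g^p$ be the conditional expectation of $\varphi$ under $\mu_p$, given the entries in $Q(p)$.

For good $p$, at most $\eta'k$ outputs are matched, and at most $\eta'k$ have total influence above $C/\eta'$. Lemma 7 applies to every other output, so $\mathbb E\|\varphi-g^p\|_1\le5\eta'k$. For a uniformly random $p$ in the interval, the expected error is therefore at most $7\eta'k$.

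Now draw $Z\sim\mu_1$ and independent uniform $p_1,\dots,p_N$ from the interval. Form $Y^r$ from $Z$ as follows, with independent randomness for each $r$. Draw the entries in $Q(p_r)$ afresh from $\mu_{p_r}$. Replace every other free entry by $U$ independently with probability $1-p_r$.

Given $p_r$, the vector $Y^r$ has distribution $\mu_{p_r}$. Moreover, $g^{p_r}(Y^r)$ depends only on $p_r$ and the fresh entries. These $N$ vectors are therefore independent, each with mean $s(y,b)$. It follows that
$$\mathbb E\Bigl\|\frac1N\sum_r\varphi(Y^r)-s(y,b)\Bigr\|_1\le7\eta'k+\frac k{\sqrt N}\le\frac{\eta^2k}2.$$
By Markov's inequality, the error exceeds $\eta k$ with probability at most $\eta/2$.

The expected number of entries replaced by $U$ in forming $Y^r$ is at most $4\delta k$. By Chebyshev's inequality, with probability $1-O(1/k)$ all the $Y^r$ are within distance $7\delta k$ of $Z$. In that case the average belongs to $\Lambda(Z)$. ∎

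Next, we round $s(y,b)$ to a decided vector in a way that depends continuously on $b$.

**Lemma 9.** *For all $\kappa\in(0,1/2)$ and $\beta\in(0,1/8)$, there is $\lambda>0$ such that the following holds for large $k$ and $m\le3k/2$. If $\varphi$ is not $\lambda$-influential, there are distributions $\omega(y,b)$ on $\{T,F\}^k$ and sets $\Gamma(z)$ of size at most $2^{(\beta+h(2\beta))k}$ such that, for all $y$ and $b$:*

1. *$\omega(y,b)$ is continuous in $b$, and $\varphi(y)\sqsubseteq w$ for every $w$ in its support;*
2. *any two vectors in its support differ in at most $4\beta k$ entries;*
3. *for $Z\sim\mu(y,b,1)$, its support is contained in $\Gamma(Z)$ with probability at least $1-\beta$.*

*Proof.* Choose $\zeta\in(0,1/4)$ with $8(4\zeta)^\beta<1$, and apply Lemma 8 with $\eta=\beta\zeta$. The union of all lists $\Lambda(z)$ has at most $4^k$ elements.

Draw $\theta$ uniformly from $[-1/2,1/2]^k$. For a fixed $s$, the probability that $|s_j-\theta_j|\le2\zeta$ for at least $\beta k$ indices is at most $2^k(4\zeta)^{\beta k}<4^{-k}$. We can therefore fix $\theta$ so that this happens for no element of any list.

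Let $\psi$ be $0$ on $(-\infty,-\zeta]$, $1$ on $[\zeta,\infty)$, and linear in between. Under $\omega(y,b)$, let the entries be independent, with entry $j$ equal to $T$ with probability $\psi(s_j(y,b)-\theta_j)$. This is continuous in $b$. If $\varphi_j(y)$ is decided, then $s_j(y,b)=\varphi_j(y)$ by monotonicity, and entry $j$ surely takes this value. This proves (1).

Suppose that a list element $s$ satisfies $\|s-s(y,b)\|_1\le\eta k$. Outside at most $2\beta k$ indices, we have both $|s_j-s_j(y,b)|\le\zeta$ and $|s_j-\theta_j|>2\zeta$. Thus the whole support of $\omega(y,b)$ lies within Hamming distance $2\beta k$ of the sign vector of $s-\theta$, where zero counts as positive. Such an $s$ exists by Lemma 8, which proves (2).

Finally, let $\Gamma(z)$ be the union of these Hamming balls over $s\in\Lambda(z)$. It has the stated size, and Lemma 8 gives (3). ∎

### 6.3. Choosing the Bias

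When we replace the value $U$ by a decided value, we want to retain a fraction $\alpha$ of the entropy. The following rule does so by favoring the less likely decided value.

**Lemma 10.** *For every $\kappa\in(0,1/2)$, there is a Lipschitz function $\pi$ from distributions on $K$ to $[\kappa/2,1-\kappa/2]$ such that*
$$h\bigl(\nu(T)+\nu(U)\pi(\nu)\bigr)\ge\alpha H(\nu)-h(\kappa).$$

*Proof.* Let $u$ be the point of $[\nu(T),\nu(T)+\nu(U)]$ nearest to $1/2$, and put
$$\pi(\nu)=\frac{u-\nu(T)+\kappa}{\nu(U)+2\kappa}.$$
This function is Lipschitz and has the stated range. Also, $|\nu(T)+\nu(U)\pi(\nu)-u|\le\kappa$. Since $|h(a)-h(a')|\le h(|a-a'|)$, it suffices to prove $H(\nu)\le h(u)\log_23$.

This is clear if $u=1/2$. If $u<1/2$, then $u=\nu(T)+\nu(U)$, and $H(\nu)\le h(u)+u\le\frac32h(u)$. The case $u>1/2$ is symmetric. ∎

We will apply this rule conditionally on a sample from $\omega(y,b)$. That sample itself depends on the bias, so we choose the bias as a fixed point.

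**Theorem 3.** *For every $\varepsilon>0$, there is $\lambda>0$ such that, for large $k$, every monotone surjection $\varphi:K^m\to K^k$ with $m\le(\log_3 4-\varepsilon)k$ is $\lambda$-influential.*

*Proof.* Surjectivity gives $m\ge k$. We choose $\kappa$ and then $\beta$ sufficiently small, as specified at the end, and take $\lambda$ from Lemma 9. Suppose that $\varphi$ is not $\lambda$-influential.

Let $X\in K^k$ have independent entries, equal to $T,F,U$ with probabilities $3/8,3/8,1/4$. Fix a preimage of each vector under $\varphi$, and let $Y$ be the preimage of $X$. Then
$$H(Y)=H(X)=\bigl(h(1/4)+3/4\bigr)k.\tag{1}$$

*The fixed point.* Consider an assignment of a bias $b(y)$ to each $y$ in the support of $Y$. Given $Y$, draw $W\sim\omega(Y,b(Y))$. Let $\nu_i(y_{<i},w)$ be the distribution of $Y_i$ given $Y_{<i}=y_{<i}$ and $W=w$. Define a new assignment by
$$b'_i(y)=\sum_w\Pr[W=w\mid Y=y]\ \pi\bigl(\nu_i(y_{<i},w)\bigr).$$
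Each summand is continuous in the assignment wherever its first factor is positive. It tends to zero with that factor, since $\pi$ is bounded. Thus $b\mapsto b'$ is a continuous map from a finite-dimensional cube to itself. By Brouwer's theorem, we may fix an assignment with $b'=b$.

We have $X\sqsubseteq W$. Given $W$, the vector $X$ is determined by the positions of its undecided entries. Hence $H(X\mid W)\le h(1/4)k$, and
$$H(W)\ge H(X)-H(X\mid W)\ge3k/4.\tag{2}$$

*Two decided extensions of $Y$.* Let $u_1,\dots,u_m$ be independent and uniform in $[0,1]$, and independent of $(Y,W)$. Define $Z,Z^*\in\{T,F\}^m$ to agree with $Y$ on its decided entries. At every other entry, let
$$Z_i=T\iff u_i\le b_i(Y),\qquad Z^*_i=T\iff u_i\le\pi\bigl(\nu_i(Y_{<i},W)\bigr).$$
Given $Y$, the vector $Z$ has distribution $\mu(Y,b(Y),1)$. By Lemma 9(3),
$$H(W\mid Z)\le1+\bigl(2\beta+h(2\beta)\bigr)k.\tag{3}$$
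The prefix $Z^*_{<i}$ is determined by $(Y_{<i},W,u_{<i})$, and $u_{<i}$ is independent of $(Y,W,u_i)$. The chain rule and Lemma 10 therefore give
$$H(Z^*\mid W)\ge\sum_iH(Z^*_i\mid Y_{<i},W)\ge\alpha H(Y\mid W)-mh(\kappa).\tag{4}$$

*The extensions are close.* Let $W'$ be a second sample from $\omega(Y,b(Y))$, independent of $W$ given $Y$. By Lemma 9(2),
$$\sum_iI(Y_i;W'\mid Y_{<i},W)=I(Y;W'\mid W)\le H(W'\mid W)\le h(4\beta)k.$$
Let $\ell_\kappa$ be a Lipschitz constant of $\pi$ for total variation distance. The fixed-point equation and Jensen's inequality give
$$
\begin{aligned}
\Pr[Z_i\ne Z_i^*]&\le\mathbb E\,\bigl|\pi(\nu_i(Y_{<i},W'))-\pi(\nu_i(Y_{<i},W))\bigr|\\
&\le2\ell_\kappa\sqrt{I(Y_i;W'\mid Y_{<i},W)}.
\end{aligned}
$$
For the second inequality, compare both distributions with that of $Y_i$ given $(Y_{<i},W,W')$. Then use Pinsker's inequality and the symmetry between $W$ and $W'$.

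By the Cauchy–Schwarz inequality and $m\ge k$, the average of these probabilities over $i$ is at most $\rho=2\ell_\kappa\sqrt{h(4\beta)}$. For small $\beta$ we have $\rho\le1/2$, and so
$$H(Z\mid Z^*)\le mh(\rho).\tag{5}$$

*The entropy bound.* Put
$$\mathrm{err}=1+\bigl(2\beta+h(2\beta)\bigr)k+m\bigl(h(\rho)+h(\kappa)\bigr).$$
Since $H(W\mid Z^*)\le H(W\mid Z)+H(Z\mid Z^*)$, the relations (1)–(5) yield
$$
\begin{aligned}
m\ge H(Z^*)&=H(W)-H(W\mid Z^*)+H(Z^*\mid W)\\
&\ge(1-\alpha)H(W)+\alpha H(Y)-\mathrm{err}\\
&\ge\bigl(3/4+\alpha h(1/4)\bigr)k-\mathrm{err}\\
&=k\log_3 4-\mathrm{err}.
\end{aligned}
$$
The last step uses $h(1/4)=2-\frac34\log_23$. Choosing first $\kappa$ and then $\beta$ small in terms of $\varepsilon$ makes $\mathrm{err}<\varepsilon k$ for large $k$. This contradicts the assumption on $m$. ∎

## 7. Lower Bound

We return to the parameters $t,q,k$ of Section 4.

### 7.1. Isolation

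Deciding an influential input may decide many outputs besides the matched one. We now find a bundle in which no such side effect occurs.

**Lemma 11.** *Fix $\lambda>0$, and let $t$ be large. Let $\varphi:K^m\to K^k$ be monotone and $\lambda$-influential. There are a vector $y\in K^m$, a bundle $B$, and a set $R$ consisting of two points from each line $B_g$, with the following property.*

*Each $j\in R$ has a decided value $\sigma(j)$ and its own input $i(j)$ with $y_{i(j)}=U$. For $S\subseteq R$, let $y\oplus S$ be obtained by setting input $i(j)$ to $\sigma(j)$ for all $j\in S$. Then*
$$c_g^B(\varphi(y\oplus S))=c_g^B(\varphi(y))+|S\cap B_g|\qquad(g=1,\dots,t).$$

*Proof.* Take $\mu$, $G$ and $i(\cdot)$ from Definition 7, and let $f_j(y)\in\{0,1\}$ indicate that $\varphi_j(y)$ is decided. For $j\in G$, choose $\sigma(j)$ so that $f_j(y[U/i(j)])=0$ and $f_j(y[\sigma(j)/i(j)])=1$ hold together with probability at least $\lambda/2$.

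Define $y\oplus j=y[\sigma(j)/i(j)]$ if $j\in G$ and $y_{i(j)}=U$, and $y\oplus j=y$ otherwise. These operations commute and are idempotent, so they extend to sets of points. Call $j$ *live* at $y$ if $f_j(y)=0$ and $f_j(y\oplus j)=1$.

Draw $y\sim\mu$ and, independently, a uniformly random bundle $B$. Then draw $M=2t^2$ independent uniform points $j_1,\dots,j_M$ of $B$, and let $P$ be the set of these points.

*Live points.* Each $j\in G$ is live with probability at least $\lambda^2/2$. Put $\xi=\lambda^3/4$. The expected number of live points is at least $2\xi k$, so there are at least $\xi k$ of them with probability at least $\xi$.

For such $y$, Lemma 2(2) shows that, with probability $1-o(1)$, every line of $B$ has at least $\xi q/2$ live points. In that case, look for a live point of each line among the first $t^2$ samples, and for a different one among the remaining samples. This fails with probability at most $2t\exp(-\xi t/4)$. Hence, with probability at least $\xi-o(1)$,
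$$P\text{ contains two live points of every line }B_g.\tag{6}$$

*Side effects.* We claim that, with probability $1-o(1)$,
$$f_{j'}\bigl(y\oplus(P\setminus\{j'\})\bigr)=f_{j'}(y)\qquad\text{for all }j'\in B.\tag{7}$$
Fix $B$ and $j'\in B$, and temporarily treat $\oplus j'$ as the identity. Put $y^0=y$ and $y^r=y^{r-1}\oplus j_r$. We first compare the distribution of $y^r$ with $\mu$. For $z$ in the support of $\mu$, let
$$w_j(z)=\frac{\mu\{y\mid y\oplus j=z\}}{\mu(z)},\qquad\bar w(z)=\frac1{tq}\sum_{j\in B}w_j(z).$$
If $j\notin G\setminus\{j'\}$, then $w_j=1$. Otherwise, $w_j$ depends only on entry $i=i(j)$. It equals $0$ at $U$, equals $1$ at $\neg\sigma(j)$, and equals $1+\mu_i(U)/\mu_i(\sigma(j))$ at $\sigma(j)$.

Under $\mu$, the $w_j$ are thus independent, have mean $1$, and lie in $[0,1/\lambda]$. A step $\oplus j$ never decreases $\bar w$, and increases it by at most $1/(\lambda tq)$.

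Let $\mathcal T=\{z\mid\bar w(z)\le1+1/M\}$. Every preimage of an element of $\mathcal T$ under a step lies in $\mathcal T$. Induction on $r\le M$ therefore gives
$$\Pr[y^r=z]\le(1+1/M)^r\mu(z)\le3\mu(z)\qquad(z\in\mathcal T).$$
For large $t$, we have $M/(\lambda tq)\le1/(2M)$. So if some $y^r$ lies outside $\mathcal T$, then $\bar w(y)>1+1/(2M)$. By Hoeffding's inequality, this has probability at most
$$\exp\bigl(-\lambda^2tq/(2M^2)\bigr)\le\exp(-\lambda^2t^3/8).$$

For $j\in G$ and $z\sim\mu$, the step $\oplus j$ changes $f_{j'}(z)$ with probability at most $I_{i(j),j'}$. Summing over the $M$ steps, we obtain
$$\Pr[f_{j'}(y^M)\ne f_{j'}(y)]\le\exp(-\lambda^2t^3/8)+\frac{3M}{tq}\sum_{j\in(B\cap G)\setminus\{j'\}}I_{i(j),j'}.$$
Now sum over $j'\in B$ and average over the $t^4q$ bundles. By Lemma 2(1) and the injectivity of $i(\cdot)$, the probability that (7) fails is at most
$$tq\exp(-\lambda^2t^3/8)+\frac{3M}{tq}\cdot\frac{2t^2}{t^4q}\cdot\frac k\lambda=o(1)+\frac{12}{\lambda t}.$$
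This proves the claim.

*Choice of $R$.* Fix an outcome satisfying (6) and (7), and let $R\subseteq P$ consist of two live points from each line. Let $S\subseteq R$. For $j\in S$, monotonicity gives $f_j(y\oplus S)=1$, whereas $f_j(y)=0$. For $j'\in B\setminus S$, we have
$$y\sqsubseteq y\oplus S\sqsubseteq y\oplus(P\setminus\{j'\}),$$
so (7) gives $f_{j'}(y\oplus S)=f_{j'}(y)$. The stated counts follow. ∎

### 7.2. The Threshold

**Theorem 4.** *The frameworks $\mathcal F_k$ have $O(k^{5/2})$ arguments and minimum arity $k$, and they satisfy the following.*

1. *There is a general allocator of size $k^{O(1)}$ and arity at most $(\log_3 4+o(1))k$.*
2. *For every $\varepsilon>0$ and all sufficiently large $k$ in the family, every general allocator of arity at most $(\log_3 4-\varepsilon)k$ contains an expression of size at least $2^{(k/4)^{\gamma/12}}$, where $\gamma$ is the constant of Theorem 1.*

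*Proof.* The first sentence is Lemma 4, and (1) follows from Theorem 2 and Lemma 6.

For (2), let $E$ be a general allocator of arity $m\le(\log_3 4-\varepsilon)k$. The expressions $E(A_j)$ define a monotone surjection $\varphi:K^m\to K^k$. By Lemma 4, each valuation $y$ yields the labeling $L_{\varphi(y)}$. By Theorem 3, $\varphi$ is $\lambda$-influential for some $\lambda$ depending only on $\varepsilon$.

Take $y$, $B$ and $R$ from Lemma 11. Apply Lemma 3 to the counts $c_g^B(\varphi(y))$, obtaining $\theta$ and the numbers $e_g$. For each gate $g$ of $\mathcal C_t$, fix $e_g$ points of $R\cap B_g$. For each input $g$, fix one point $r_g\in R\cap B_g$.

For a Boolean input $z$, let $S(z)$ consist of the points fixed for the gates and the points $r_g$ with $z_g=1$. Then
$$v_t^B\bigl(\varphi(y\oplus S(z))\bigr)=\theta-1+\mathcal C_t(z).$$
Since $\mathcal C_t$ is not constant, $1\le\theta\le q$. Let $A$ be the argument for the condition $v_t^B\ge\theta$. The expression $E(A)$ evaluates to $T$ at $y\oplus S(z)$ iff $\mathcal C_t(z)=1$.

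In this valuation, input $i(r_g)$ equals $\sigma(r_g)$ if $z_g=1$ and equals $U$ otherwise. All other inputs are independent of $z$. Lemma 1 turns $E(A)$ into a monotone formula for $\mathcal C_t$ that is no larger. By Theorem 1, the size is at least $2^{t^\gamma}$. Finally, $k\le4t^{12}$. ∎

## 8. Discussion

We draw two consequences, one for equation solving and one for the constant $\log_3 4$.

### 8.1. Equation Solving

The algorithm of [13] starts from the completeness equations and processes the arguments in some order. It writes the equation of the current argument $X$ as
$$X\equiv PX\lor N\neg X\lor CX\neg X\lor M,$$
where $X$ does not occur in $P,N,C,M$. It replaces the right side by $Px\lor U(N\lor Cx)\lor M$, with a fresh variable $x$, and substitutes this expression for $X$ in the other equations. Every value of the new expression solves the old equation [13, Theorem 9], and the final result is a general allocator.

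**Corollary 1.** *For every processing order, the output of this algorithm on $\mathcal F_k$ contains an expression all of whose equivalent expressions have size $2^{k^{\Omega(1)}}$. The same holds if expressions are simplified to equivalent ones between the steps.*

*Proof.* Consider a pair $\{A_j,A'_j\}$. No other argument attacks it. The member processed first has a unique solution, namely the negation of the other member. The equation of the second member thus becomes equivalent to $X\equiv X$. Evaluating at $X=F$ and $X=T$ gives $N\equiv M\equiv F$ and $P\equiv T$. Its new expression is therefore equivalent to its fresh variable.

Hence each $E(A_j)$ is equivalent to a literal. By Lemma 4, the whole labeling depends only on these $k$ variables. Replace the output expressions by any equivalent ones, and substitute $U$ for all other variables. This gives a general allocator of arity $k$ without increasing the size, so Theorem 4(2) applies. ∎

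The growth is not forced by the framework alone, since Theorem 4(1) gives a short allocator. To avoid it, a solver must use a different encoding of the labelings, with about 26% more variables.

### 8.2. The Constant

**Corollary 2.** *Suppose that $\mathsf P\subseteq\mathsf{NC}^1/\mathrm{poly}$, that is, all polynomial-time predicates have Boolean formulas of polynomial size. Then every AF with $n$ arguments and a feedback vertex set of size $k$ has a general allocator of size $n^{O(1)}$ and arity at most $(\log_3 4+o(1))k$.*

*Proof.* Assign $x\in K^k$ to the feedback vertex set, and evaluate the other arguments in topological order. This gives a labeling $L_x$. Let $f(x)$ consist of the right sides of the completeness equations of the feedback vertex set under $L_x$. Both maps are monotone, and the complete labelings are the $L_x$ with $f(x)=x$.

We follow the down-admissible and up-complete constructions of [4]. Let $\sqcap$ be the meet for $\sqsubseteq$. After $k$ applications of $x\mapsto x\sqcap f(x)$, the vector is stable, so $x\sqsubseteq f(x)$. After $k$ further applications of $f$, it is a fixed point of $f$. The composite map $r$ is monotone and leaves all fixed points unchanged.

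Thus $\Psi(x)=L_{r(x)}$ is a monotone map onto the complete labelings. It is computable in polynomial time from the AF, the feedback vertex set and $x$. By the assumption, it has $(0,n^{O(1)})$-certificates, and Theorem 2 applies. ∎

Measured against a feedback vertex set, the constant in Theorem 4(2) therefore cannot be raised for any family of frameworks without proving $\mathsf P\not\subseteq\mathsf{NC}^1/\mathrm{poly}$.

## 9. Related Work

### 9.1. Allocation and Feedback Vertex Sets

General allocators, arity, the equation-solving algorithm and the feedback vertex set bound on arity are due to Moriguchi and Takahashi [13]. They show by an example that the processing order affects the arity. We know of no earlier superpolynomial lower bound on the size of general allocators.

Dvořák, Ordyniak and Szeider [6] use small deletion sets, including those leading to acyclic frameworks, to decide acceptance by enumerating partial labelings. Theorem 4 concerns the cost of replacing such an enumeration by expressions.

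### 9.2. Hazard-free and Monotone Computation

Ikenmeyer et al. [9] transfer monotone lower bounds to circuits that must be free of hazards in Kleene's logic. Hazard-free formulas are studied further in [10, 12]. In these works, as in the monotone bounds [8, 15], the function and its inputs are prescribed.

This setting corresponds to arity exactly $k$ in our problem, because a monotone surjection from $K^k$ to itself can only permute and negate the variables. Theorem 4 holds for every encoding with up to $(\log_3 4-\varepsilon)k$ variables. We use the hard circuits of [15], the junta argument of [7] and the slice method of [1] as tools. The new steps are the structure theorem, the isolation of the counters, and the matching two-stage encoding.

### 9.3. Circuits with a Prescribed Range

Beyersdorff et al. [2] and Krebs et al. [11] study Boolean circuits of very small depth whose range is a given language, regarding them as proof systems. A general allocator is a three-valued analogue, with arity in the role of proof length. Their lower bounds exploit the dependence of each output on few inputs. Our lower bound allows unrestricted dependence and instead uses monotonicity and the small number of inputs.

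## 10. Conclusion

We have constructed frameworks of minimum arity $k$ whose general allocators change from size $2^{k^{\Omega(1)}}$ to polynomial size at arity $(\log_3 4+o(1))k$. This rules out polynomial-size output for equation solving, however well its expressions are simplified. Relative to the size of a feedback vertex set, a larger constant would separate $\mathsf P$ from $\mathsf{NC}^1/\mathrm{poly}$.

Three questions remain open.

- **Shared subexpressions.** With sharing, $\mathcal F_k$ has a polynomial-size allocator of arity $k$. Do other frameworks force a constant-factor increase in arity for small circuits?
- **The width of the threshold.** Our lower bound treats a fixed $\varepsilon$, and the correct lower-order term in the arity is unknown.
- **The exponent.** We have not optimized the power of $k$ in the size bound. Can size $2^{\Omega(k)}$ be forced, by frameworks of polynomial size, throughout the range below the threshold?
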